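# Monge Lists, Periodic Monge Sequences, and the Solution of Transportation Problems by Stable Allocation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Monge sequence is a single ordering of the cells of a cost matrix along which the greedy algorithm is always optimal. We show that no global ordering is needed for a fast solution. Let each row and each column of a real $m\times n$ matrix rank its own cells, with cycles among the rankings allowed. Then the rankings satisfy Hoffman's inequality if and only if every transportation problem with these costs has an optimal solution that is stable in the sense of Gale and Shapley. Given such rankings, we find this solution in $O(mn\log(m+n))$ operations. The class includes the identity matrices and the periodic versions of problems with a shift-invariant Monge sequence. Given a winding number for each cell, we detect and construct periodic Monge sequences spanning $D$ periods in $O(m^2n(D+\log n))$ time, where $m\le n$. With binary winding numbers and no bound on the span, detection is equivalent to solving mean payoff games. Without winding numbers it is NP-complete.

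## 1. INTRODUCTION

The transportation problems that can be solved by filling the cells greedily in a fixed order were characterized by Hoffman [13]: the order must be a Monge sequence. Alon, Cosares, Hochbaum, and Shamir [2] showed how to find such a sequence in $O(m^2n\log n)$ time. Their aims were to uncover new families of easily solved problems, and to prepare a cost matrix once for many supply and demand vectors. They also observed that the $3\times3$ identity matrix has no Monge sequence. Up to scaling and an additive constant, this is the distance matrix from three equally spaced points on a circle to their antipodes. Thus the theory already fails for simple problems on a ring, or in a schedule that repeats daily.

In this paper we extend both Hoffman's theorem and the algorithm of [2] past this obstruction. Hoffman's condition only compares cells that share a row or a column. It therefore makes sense when each row and column has a list of its own, whether or not the lists merge into one sequence. We call lists that satisfy it *Monge lists*, and prove the following for matrices with finite real entries.

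(1) Lists are Monge lists exactly when, for all supplies and demands, some optimal plan is a stable allocation. Given the lists, an optimal plan can be found in $O(mn\log(m+n))$ operations on arbitrary real data (Theorem 4.6). This is within a logarithmic factor of the greedy algorithm.

(2) In a periodic problem one knows how many period boundaries each shipment crosses. Given these winding numbers, a periodic Monge sequence spanning $D$ periods can be constructed, or shown not to exist, in $O(m^2n(D+\log n))$ time for $m\le n$ (Theorem 5.4). The main theorem of [2] is the case of zero winding numbers and $D=1$. Convex powers of distance on a circle need only $D=2$.

(3) The restrictions in (2) have a reason. Deciding whether a matrix has any Monge lists is NP-complete (Theorem 6.2). If the winding numbers are given in binary and the span is unrestricted, the periodic problem is polynomially equivalent to mean payoff games (Theorem 6.3).

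## 2. PRELIMINARIES AND BACKGROUND

Let $C=(c_{ij})$ be a real $m\times n$ matrix, and let $a_i\ge0$ and $b_j\ge0$ be supplies and demands with equal totals. A *plan* is a nonnegative matrix $x$ with row sums $a_i$ and column sums $b_j$. It is *optimal* if it minimizes $\sum c_{ij}x_{ij}$. A cell is *used* if $x_{ij}>0$, and we then also say that row $i$ and column $j$ use each other. A *line* is a row or a column, and a *quadruple* is a $2\times2$ submatrix.

A *system of lists* consists of a linear order $\prec_i$ on the columns for each row $i$, and a linear order $\prec^j$ on the rows for each column $j$. We also regard these as orders on the cells of each line. They are *Monge lists* for $C$ if

$$
j\preceq_i s\ \text{ and }\ i\preceq^j r\quad\Longrightarrow\quad c_{ij}+c_{rs}\le c_{is}+c_{rj}. \tag{L}
$$

The inequality is trivial when $j=s$ or $i=r$. A permutation of all the cells induces a system of lists, and it is a *Monge sequence* precisely when these lists satisfy (L).

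A cell $(i,j)$ *blocks* a plan if row $i$ uses a column listed after $j$ and column $j$ uses a row listed after $i$. A plan with no blocking cell is *stable*. Stability depends on the lists and not on the costs.

Finally, let $W=(w_{ij})$ be an integer matrix of *winding numbers*. A *periodic Monge sequence* for $(C,W)$ is a real matrix of times $\tau$ with the following property. Ordering each row by increasing $\tau_{ij}$ and each column by increasing $\tau_{ij}-w_{ij}$ produces no ties and gives Monge lists. The sequence has *span at most* $D$ if all $\tau_{ij}$ lie in $[0,D)$. Observation 3.3 will explain the name. For $W=0$ we recover Monge sequences. Every system of lists arises from some $W$: take $\tau_{ij}$ and $\tau_{ij}-w_{ij}$ to be the ranks of the cell in its row and its column.

Monge sequences have been extended to forbidden cells [10], general flows [1], and higher dimensions [17]; see also the survey [6]. All these extensions retain a global order. Stable plans were introduced by Baïou and Balinski [3], following Gale and Shapley [12]. Rotations, which lead from one stable solution to another, are due to Irving and Leather [14]. Dean and Munshi [8] used dynamic trees to find a stable plan in nearly linear time, and our implementation follows theirs. For general costs, a cheapest stable solution is found by a minimum cut computation on the rotations [8, 15], and it need not be an optimal plan. Our contribution here is to show that under (L) a simple stopping rule replaces the cut computation, and that the result is optimal among *all* plans.

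Two earlier results are close to ours in spirit. Echenique, Root, and Sandomirskiy [11] obtain stable matchings from transportation problems with steep costs, when both sides rank pairs by a common utility. Such preferences have no cycles. Delon, Salomon, and Sobolevski [9] show that for Monge costs on a circle the locally optimal plans are shifts, with a cost that is convex in the shift. Their algorithm is faster than ours on that family. Our rotations play the role of their shifts, without any underlying geometry. General transportation problems with polynomially bounded integer data can now be solved in almost linear time [7]. The bound in Theorem 4.6 is independent of the sizes of the numbers.

## 3. OBSERVATIONS

We first relate stable plans to the greedy algorithm, and then give families that have Monge lists.

**OBSERVATION 3.1.** *If the lists are induced by a permutation of the cells, then the greedy plan for that permutation is the only stable plan.*

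*Proof.* After the greedy algorithm treats a cell, one of its two lines is exhausted, so the cell does not block. Given any other plan, consider the first cell at which it differs from the greedy plan. Its value there is smaller. Both lines through this cell must then use later cells, so the cell blocks. ∎

**OBSERVATION 3.2.** *Arrange the columns of a $(0,1)$ matrix on a circle. If the zeros of each row form an arc, then the matrix has Monge lists. In particular, every identity matrix has Monge lists.*

*Proof.* Each row lists its arc in clockwise order, followed by its ones. Column $j$ begins with the rows whose arcs contain $j$, in increasing order of the length of the arc beyond $j$. The other rows follow.

Let $j\prec_i s$ and $i\prec^j r$. If $c_{ij}=1$, then $c_{is}=c_{rj}=1$ and (L) holds. Otherwise (L) can fail only if $c_{ij}=c_{is}=c_{rj}=0$. In that case the arc of $r$ extends at least as far beyond $j$ as the arc of $i$, and so $c_{rs}=0$. ∎

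Next consider a problem that repeats forever, with sources $(i,p)$ and destinations $(j,q)$ for all periods $p,q\in\mathbb Z$. Suppose that the cell joining $(i,p)$ to $(j,q)$ costs $\gamma_{ij}(q-p)\in\mathbb R\cup\{\infty\}$. A *shift-invariant Monge sequence* assigns to each finite cell a time of the form $p+\theta_{ij}(q-p)$, without ties in any line. The inequality in (L) must hold whenever a finite cell precedes a finite cell in its row and a finite cell in its column. Plans that are the same in every period are governed by the *folded* matrix
$$c_{ij}=\min_d\gamma_{ij}(d).$$
We assume that this minimum is finite and is attained at $d=w_{ij}$.

**OBSERVATION 3.3.** *If the infinite problem has a shift-invariant Monge sequence, then $\tau_{ij}=\theta_{ij}(w_{ij})$ is a periodic Monge sequence for $(C,W)$.*

*Proof.* The numbers $\tau_{ij}$ are times of cells in row $(i,0)$, and the numbers $\tau_{ij}-w_{ij}$ are times of cells in column $(j,0)$. Hence there are no ties.

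Let $j\prec_i s$ and $i\prec^j r$. Take the rows $(i,0)$ and $(r,w_{ij}-w_{rj})$, and the columns $(j,w_{ij})$ and $(s,w_{is})$. Three cells of this quadruple cost $c_{ij}$, $c_{is}$, and $c_{rj}$, and the first precedes the other two. The fourth costs at least $c_{rs}$. This gives (L). ∎

For example, place the sources at distinct points $\alpha_i\in[0,1)$ and the destinations at distinct points $\beta_j\in[0,1)$. Let $\theta_{ij}(d)=(\alpha_i+\beta_j+d)/2$, which orders every line of the infinite problem by position. This is a shift-invariant Monge sequence in the following two cases.

(a) $\gamma_{ij}(d)=f(\beta_j+d-\alpha_i)$, where $f$ is convex and may take the value $\infty$. The required inequality follows from convexity. The folded costs include every power $\rho\ge1$ of distance on the circle, and every convex nondecreasing function of waiting time modulo the period. In these two examples $|w_{ij}|\le1$, so $\tau+\frac12$ has span at most 2.

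(b) The costs are finite shortest path distances in a directed network with nonnegative lengths, drawn without crossings in an annulus. The sources lie on one boundary circle and the destinations on the other, at angular positions $\alpha_i$ and $\beta_j$. Here $\gamma$ is the distance in the infinite strip covering the annulus. Two paths in the strip whose ends are in opposite orders must meet, and exchanging their tails gives the inequality.

Every matrix with two rows has a Monge sequence [2]. For lists we have the following.

**OBSERVATION 3.4.** *Every $3\times3$ matrix has Monge lists, but some $5\times5$ matrices have none.*

*Proof.* There are finitely many systems of lists, and (L) is a closed condition. We may therefore assume that no quadruple has diagonals of equal cost. Call a cell *low* if it is on the cheaper diagonal of every quadruple containing it. A permutation is a Monge sequence if the first cell of each quadruple is on its cheaper diagonal.

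Suppose that $(1,1)$ is low, and put it first. The remaining quadruples lie in the submatrix $A$ formed by rows 2, 3, or in the submatrix $B$ formed by columns 2, 3. If $A$ has a low cell in column 1, put it second and continue with a Monge sequence for $B$. The case of a low cell of $B$ in row 1 is symmetric. Otherwise, the two cells on the cheaper diagonal of $A\cap B$ are low in both submatrices. They meet all remaining quadruples, and we put them next. In each case any completion is a Monge sequence.

Suppose now that no cell is low, and let $J(i,r)$ be the column maximizing $c_{ij}-c_{rj}$. For distinct $i,r,q$ we have $J(i,q)\ne J(r,q)$, since equality would give a low cell in row $q$. Also $J(i,r)\ne J(r,q)$, since a common value would equal $J(i,q)$. Hence $J(1,2),J(2,3),J(3,1)$ are distinct, and $J(i,r)=J(i,q)$ for every $i$. After permuting columns, each cell $(i,i)$ is on the dearer diagonal of all its quadruples. Every quadruple contains such a cell, so the lists for the identity matrix apply.

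For the second assertion, take $c_{ij}=-2ij$ and add 3 to $c_{11}$ and $c_{55}$. For $i<r$ and $j<s$, the diagonal $(i,s),(r,j)$ is strictly dearer, except in the quadruples $\{1,2\}^2$ and $\{4,5\}^2$, where it is strictly cheaper. Outside these two quadruples, (L) gives
$$s\prec_i j\Rightarrow r\prec^s i,\qquad r\prec^j i\Rightarrow s\prec_r j.$$
By the first exceptional quadruple and symmetry, we may assume that $2\prec_1 1$. Then $3\prec^2 1$, which starts the two chains
$$3\prec_3 2\ \Rightarrow\ 4\prec^3 3\ \Rightarrow\ 5\prec_4 3\ \Rightarrow\ 5\prec^5 4,
\qquad 4\prec_3 2\ \Rightarrow\ 5\prec^4 3\ \Rightarrow\ 5\prec_5 4.$$
Their conclusions violate (L) in the second exceptional quadruple. ∎

## 4. THE SOLUTION ALGORITHM

Fix a system of lists. Deleting lines preserves (L), so we assume that all supplies and demands are positive.

Given a plan, let $t(j)$ be the last row used by column $j$. Column $j$ is *open* to row $i$ if $i\prec^j t(j)$. Thus a plan is stable if and only if no row uses a column listed after one that is open to it. Let $\sigma(i)$ be the first column open to $i$, if there is one.

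The *walk* from row $i_1$ is defined by
$$s_k=\sigma(i_k),\qquad i_{k+1}=t(s_k).$$
It either ends at a row with no open column or runs into a cycle. Such a cycle $i_1,s_1,\dots,i_\ell,s_\ell$, with $i_{\ell+1}=i_1$, is a *rotation*. Its *cost* is
$$\Delta=\sum_{k=1}^{\ell}(c_{i_ks_k}-c_{i_{k+1}s_k}).$$
To *push* the rotation, let $\epsilon=\min_k x_{i_{k+1}s_k}>0$. Add $\epsilon$ to every cell $(i_k,s_k)$, and subtract it from every cell $(i_{k+1},s_k)$.

**THE ALGORITHM.**

*Initialization:*

1. Add a row 0 and a column 0, each with total $A=\sum a_i$. Put column 0 first in every original row, and row 0 last in every original column. Row 0 has the list $1,\dots,n,0$, and column 0 has the list $0,1,\dots,m$. Set $x_{i0}=a_i$ and $x_{0j}=b_j$, with all other entries zero.
2. While $x_{00}<A$, push the rotation reached by the walk from row 0. Then delete row 0 and column 0.

*The iterative step:*

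3. Follow the walk from row 1. If it reaches a rotation of cost at most zero, push that rotation and repeat. Otherwise stop and return $x$.

Steps 1 and 2 are a form of the Gale–Shapley algorithm and do not read the costs. Step 3 stops at the first failure, without examining any other rotation.

**LEMMA 4.1.** *Let $x'$ result from pushing a rotation of a stable plan $x$. Then $x'$ is stable, no $t(j)$ moves later, and some $t(j)$ moves earlier. If column $p$ is open to row $i$ in $x$, then row $i$ uses no column after $p$ in $x'$.*

*Proof.* The only cells that can become used are the $(i_k,s_k)$. Each precedes $t(s_k)$ in its column, and at least one cell $(t(s_k),s_k)$ becomes unused. This proves the claims about $t$. The last assertion holds because $x$ is stable and $s_k$ is the first column open to $i_k$. No column becomes newly open to a row, so $x'$ is stable. ∎

**PROPOSITION 4.2.** *For any lists, the algorithm returns a stable plan in $O(mn\log(m+n))$ operations. At the end of step 2 there is a column $p$ after which no row uses any column.*

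*Proof.* The initial plan is stable. Indeed, the original rows use only their first column, and the only column open to row 0 is its last.

While $x_{00}<A$, column 0 is open to row 0. Moreover, row 0 uses an original column $p$, which is then open to all original rows. So $\sigma$ is defined everywhere, and the walk reaches a rotation. By Lemma 4.1 there are at most $m(n+1)$ pushes in the whole algorithm, and all plans are stable. The assertion about $p$ follows by applying that lemma to the last push of step 2.

For the time bound we use dynamic trees [18]. They maintain a rooted forest on $N$ nodes under linking, cutting, and finding roots. They also support adding a constant to the arc values on a path to the root, and finding the minimum or the sum on such a path. Each operation takes $O(\log N)$ amortized time.

We store some of the pointers $i\to\sigma(i)$ and $j\to t(j)$ as such a forest. Each stored arc carries the signed cost and the $x$-value of its cell. No cell corresponds to both kinds of pointer at once. We keep the $x$-values of the two kinds in two copies of the forest, so that one kind can be increased while the other is decreased.

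To follow the walk, find the root of its starting row. If the root has no pointer, the walk ends. If it points into another tree, link the trees and continue. Otherwise its pointer closes a rotation. This rotation can be evaluated and pushed with a constant number of tree operations. Repeated minimum queries find the column arcs whose values have become zero, and we cut them.

In each column $j$ whose last used cell has become zero, scan the list backwards to find the new $t(j)$. Column $j$ ceases to be open to each row $i$ encountered. If the arc $i\to j$ is stored, cut it and write back its value before testing $x_{ij}$. After these scans, advance the affected pointers $\sigma(i)$ along their lists.

Each list is scanned in one direction only. Hence there are $O(mn)$ scanning steps and cuts, and therefore $O(mn)$ links. The structure can be rebuilt within the same bound when row 0 and column 0 are deleted. ∎

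From now on assume (L). We prove optimality by means of two vectors, $v$ on the columns and $u$ on the rows, each satisfying only part of the usual dual conditions:

$$
v_s-v_j\le c_{is}-c_{ij}\quad\text{whenever }x_{ij}>0\text{ and }j\preceq_i s, \tag{F}
$$

$$
u_r-u_i\le c_{rj}-c_{ij}\quad\text{whenever }x_{ij}>0\text{ and }i\preceq^j r. \tag{B}
$$

No relation between $u$ and $v$ is required.

**LEMMA 4.3.** *A stable plan that admits vectors satisfying* (F) *and* (B) *is optimal.*

*Proof.* A plan that is not optimal has a negative alternating cycle. That is, there is a cyclic sequence of used cells $(i_1,j_1),\dots,(i_\ell,j_\ell)$ with
$$S=\sum_k(c_{i_kj_{k+1}}-c_{i_kj_k})<0.$$
Choose such a sequence with $\ell$ minimal. Clearly $\ell\ge2$.

Call the index $k$ *forward* if $j_k\preceq_{i_k}j_{k+1}$, and *backward* if $i_{k+1}\preceq^{j_{k+1}}i_k$. Every index has at least one of these properties, since otherwise $(i_k,j_{k+1})$ blocks. If $k-1$ is backward and $k$ is forward, then (L) gives
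$$c_{i_kj_k}+c_{i_{k-1}j_{k+1}}\le c_{i_kj_{k+1}}+c_{i_{k-1}j_k}.$$
Omitting $(i_k,j_k)$ then does not increase $S$, contrary to minimality. Hence a backward index is always followed by a backward index.

It follows that all indices are forward or all are backward. In the first case (F) gives $S\ge\sum_k(v_{j_{k+1}}-v_{j_k})=0$. In the second case (B) gives
$$S=\sum_k(c_{i_kj_{k+1}}-c_{i_{k+1}j_{k+1}})\ge\sum_k(u_{i_k}-u_{i_{k+1}})=0.$$
Both contradict $S<0$. ∎

The next lemma explains why a single walk suffices in step 3.

**LEMMA 4.4.** *If some walk ends at a row with no open column, or reaches a rotation of positive cost, then* (F) *has a solution.*

*Proof.* Let the walk be $i_1,s_1,i_2,\dots$, continued forever if it reaches a rotation. Put
$$L_1=0,\qquad L_{k+1}=L_k+c_{i_ks_k}-c_{i_{k+1}s_k},\qquad v_j=\min_k\,(L_k+c_{i_kj}).$$
Either the walk is finite or $L_k\to\infty$. So for each $j$ there is a largest index $k$ attaining the minimum.

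Suppose that $j$ is open to this row $i_k$. Then the walk continues, with $s_k\preceq_{i_k}j$ and $i_k\prec^{s_k}i_{k+1}$. By (L),
$$L_{k+1}+c_{i_{k+1}j}\le L_k+c_{i_kj},$$
contradicting the choice of $k$. Hence $t(j)\preceq^j i_k$.

Now let $x_{ij}>0$ and $j\preceq_i s$. Then $i\preceq^j i_k$, and (L) gives
$$v_s\le L_k+c_{i_ks}\le L_k+c_{i_kj}+c_{is}-c_{ij}=v_j+c_{is}-c_{ij}.\qquad ∎$$

**LEMMA 4.5.** *Condition* (B) *has a solution at the end of step 2 and after every push in step 3.*

*Proof.* Say that a vector *serves* row $i$ if it satisfies (B) for all used cells of row $i$. Adding a constant to the vector does not affect this. We need two facts.

(i) If row $i$ uses no column after $p$, then the $p$th column of $C$ serves $i$. This is (L).

(ii) Let $z$ be the coordinatewise minimum of a family of vectors. If some member $z'$ attains the minimum at $i$ and serves $i$, then $z$ serves $i$. This holds because $z_r-z_i\le z'_r-z'_i$.

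At the end of step 2, the lemma follows from (i) and Proposition 4.2. Suppose now that $u$ serves all rows in $x$. Let $x'$ result from pushing a rotation $i_1,s_1,\dots,i_\ell,s_\ell$ of cost $\Delta\le0$. Extend the indices periodically to all $k\ge1$, and put
$$M_1=0,\qquad M_{k+1}=M_k+c_{i_{k+1}s_k}-c_{i_{k+1}s_{k+1}},\qquad z^k_r=M_k+c_{rs_k}.$$
Since $z_r^{k+\ell}=z_r^k-\Delta$, the minimum $z_r=\min_k z^k_r$ is attained.

Say that row $r$ *passes* $s_k$ if it uses a column after $s_k$ in $x'$. If $r$ does not pass $s_k$, then $z^k$ serves $r$ in $x'$, by (i). If it does, then by Lemma 4.1 column $s_k$ is not open to $r$ in $x$, so $i_{k+1}\preceq^{s_k}r$. Stability of $x$ also gives $s_k\preceq_{i_{k+1}}s_{k+1}$. Applying (L) to the cell $(i_{k+1},s_k)$, we obtain

$$
r\text{ passes }s_k\quad\Longrightarrow\quad i_{k+1}\preceq^{s_k}r\ \text{ and }\ z_r^{k+1}\le z_r^k. \tag{1}
$$

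Let $R$ be the set of rows $r$ that pass $s_k$ for every $k$ with $z_r^k=z_r$. By (ii), $z$ serves all rows outside $R$ in $x'$. If $R$ is empty we are done.

Otherwise let $r\in R$. By (1), every index after a minimizing index is also minimizing. This forces $\Delta=0$. By periodicity, $z_r^k=z_r$ and $r$ passes $s_k$ for every $k$. Row $i_k$ does not pass $s_k$, so $r$ is not on the rotation. Apply (B) for the old plan to the used cell $(i_{k+1},s_k)$, as (1) permits:
$$u_r-u_{i_{k+1}}\le c_{rs_k}-c_{i_{k+1}s_k}=z_r-z^k_{i_{k+1}}\le z_r-z_{i_{k+1}}.$$
Thus the number $\kappa=\max_k(z_{i_k}-u_{i_k})$ satisfies $u_r+\kappa\le z_r$ for all $r\in R$.

Define $u'=\min(z,u+\kappa)$. At the rows of the rotation the minimum is attained by $z$, which serves them. At the rows of $R$ it is attained by $u+\kappa$, which still serves them because their cells have not changed. Every other row is served by both vectors. By (ii), $u'$ satisfies (B) for $x'$. ∎

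We can now state the main result.

**THEOREM 4.6.** *For a real $m\times n$ matrix and a system of lists, the following are equivalent:*

(a) *The lists are Monge lists.*

(b) *For all supplies and demands, the above algorithm returns an optimal plan.*

(c) *For all supplies and demands, some optimal plan is stable.*

*Given the lists, the algorithm is deterministic and takes $O(mn\log(m+n))$ operations.*

*Proof.* Lemmas 4.3–4.5 show that (a) implies (b). Proposition 4.2 gives the time bound and shows that (b) implies (c).

Assume (c), and let $j\prec_i s$ and $i\prec^j r$. Set $a_i=a_r=b_j=b_s=1$, with all other totals zero. Every plan has $x_{is}=x_{rj}$, and $(i,j)$ blocks unless this value is zero. Hence the plan with $x_{ij}=x_{rs}=1$ is optimal, which is (L). ∎

NOTE. By Observation 3.1, the equivalence of (a) and (c) for lists induced by a permutation is Hoffman's theorem.

## 5. DETECTION AND CONSTRUCTION

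We are now given $C$, $W$, and an integer $D\ge1$, and seek a periodic Monge sequence of span at most $D$. We determine the integer parts of the times and the order of their fractional parts separately. The latter is done by the elimination method of [2]. The integer parts are raised from below, as in value iteration for mean payoff games [5].

A *requirement* of the cell $e=(i,j)$ is a pair $\{(i,s),(r,j)\}$ with $c_{ij}+c_{rs}>c_{is}+c_{rj}$. Condition (L) says that each requirement of $e$ has a member listed before $e$.

Let $h$ be an integer matrix of *levels*. For distinct cells $e,f$ in a common line, define
$$
\lambda_h(e,f)=\begin{cases}h_e-h_f&\text{if they share a row,}\\ (h_e-w_e)-(h_f-w_f)&\text{if they share a column.}\end{cases}
$$
A *pass* at $h$ places cells one at a time, starting with none placed. Cell $f$ is *ahead* of $e$ if $\lambda_h(e,f)>0$, or if $\lambda_h(e,f)=0$ and $f$ has been placed. A cell may be placed once each of its requirements has a member ahead of it. The pass continues as long as possible. Placing a cell never prevents placing another, so the final set of placed cells does not depend on the choices made.

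Call $h$ *good* if the pass places every cell. In that case, give the $k$th placed cell $e$ the time
$$\tau_e=h_e+\frac{k}{mn+1}. \tag{2}$$
This is a periodic Monge sequence. Conversely, the integer parts of a periodic Monge sequence form a good matrix, since the cells can be placed in nondecreasing order of fractional part.

**THE ALGORITHM.**

*Initialization:*

1. Set $h=0$.

*The iterative step, performed at most $D$ times:*

2. Make a pass at $h$. If all cells are placed, return (2). Otherwise increase $h_e$ by one for every unplaced cell $e$.

If all $D$ passes fail, report that there is no sequence of span at most $D$.

**LEMMA 5.1.** *If $g$ is good and $h\le g$, then the pass at $h$ places every cell with $h_e=g_e$.*

*Proof.* Fix a placing order for $g$. Suppose that $e$ is the first cell in this order that has $h_e=g_e$ and is left unplaced at $h$. Each requirement of $e$ has a member $f$ that was ahead of $e$ when $e$ was placed at $g$. Then
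$$\lambda_h(e,f)=\lambda_g(e,f)+g_f-h_f\ge0.$$
If equality holds, then $h_f=g_f$ and $f$ precedes $e$ in the order, so $f$ is placed at $h$. In either case $f$ is ahead of $e$ at the end of the pass at $h$. Thus $e$ could still be placed, a contradiction. ∎

**LEMMA 5.2.** *Let $g$ be coordinatewise minimal among the nonnegative good matrices. If $0\le h\le g$ and $h\ne g$, then the pass at $h$ places no cell at which $g-h$ is largest.*

*Proof.* Let $\mu\ge1$ be the largest entry of $g-h$. Let $P$ be the set of cells that attain $\mu$ and are placed at $h$. Obtain $g'\ge0$ from $g$ by subtracting one on $P$. It suffices to show that $g'$ is good, since minimality then forces $P$ to be empty.

Place first the cells outside $P$, in their order for $g$, and then the cells of $P$, in their order for $h$. We check that this is a legal order for $g'$.

Let $e\notin P$, and let $f$ be ahead of $e$ when $e$ is placed at $g$. If $f\in P$, then $\lambda_{g'}(e,f)=\lambda_g(e,f)+1>0$. If $f\notin P$, then neither $\lambda$ nor the relative order has changed.

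Let $e\in P$, and let $f$ be ahead of $e$ when $e$ is placed at $h$. Then
$$\lambda_{g'}(e,f)=\lambda_h(e,f)+(\mu-1)-(g'_f-h_f).$$
If $f\in P$, then again neither $\lambda$ nor the relative order has changed. If $f\notin P$, then $f$ is now placed before $e$, and we only need $\lambda_{g'}(e,f)\ge0$. This is clear if $g_f-h_f<\mu$. If $g_f-h_f=\mu$, then $f$ is unplaced at $h$, so $\lambda_h(e,f)\ge1$ and the inequality holds again. ∎

**LEMMA 5.3.** *After $O(m^2n\log n)$ time for sorting, each pass takes $O(m^2n)$ time.*

*Proof.* As in [2], for each ordered pair of rows $i,r$, sort the columns by increasing $c_{is}-c_{rs}$. The requirements of $(i,j)$ that involve row $r$ correspond to the columns $s$ in a prefix of this order. Call the triple $(i,j,r)$ *cleared* if $(r,j)$ is ahead of $(i,j)$, or if all cells $(i,s)$ of the prefix are ahead of $(i,j)$. A cell enters a queue for placement when its $m-1$ triples are cleared.

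The first way of clearing is tested at the start of the pass and when $(r,j)$ is placed. This takes $O(m)$ time per cell.

For the second way, fix $i,r$, and let $H(p)$ be the largest level $h_{is}$ among the first $p$ positions, with $H(0)=-\infty$. Consider a triple whose prefix has length $p$. It is cleared at once if $H(p)<h_{ij}$, and it is never cleared in this way if $H(p)>h_{ij}$. If $H(p)=h_{ij}$, it waits until all cells of that level in the prefix have been placed.

Divide the positions into maximal blocks on which $H$ is constant. The awaited cells all lie in the block containing $p$. In each block keep a pointer to the first unplaced cell whose level equals the value of $H$ on the block, or past the end of the block if there is none. When the pointer moves beyond $p$, clear the triples waiting at $p$. Pointers only advance, and a placement affects one block for each $r$. The work is $O(n)$ for each pair $i,r$. ∎

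The same implementation works with pairs of columns, so we may take $m$ to be the smaller dimension.

**THEOREM 5.4.** *Given a real $m\times n$ matrix $C$ with $m\le n$, an integer matrix $W$, and an integer $D\ge1$, the above algorithm constructs a periodic Monge sequence of span at most $D$ if and only if one exists. It takes $O(m^2n(D+\log n))$ time and $O(m^2n)$ space. If any periodic Monge sequence exists, then one exists with span at most $mn(K+1)$, where $K=\max_{i,r,j}|w_{ij}-w_{rj}|$.*

*Proof.* All levels are at most $D-1$ during the passes, so any output has the required span.

Suppose that a sequence of span at most $D$ exists. Then there is a minimal nonnegative good matrix $g$ with entries at most $D-1$. By Lemma 5.1, the inequality $h\le g$ is maintained. By Lemma 5.2, each failed pass reduces $\max(g-h)$ by one. Hence at most $D-1$ passes fail. Lemma 5.3 gives the time bound, and its data structures occupy $O(m^2n)$ space.

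For the last assertion, sort the integer parts of the times. If two consecutive values differ by more than $K+1$, lower all times above the gap by a common integer, so that the difference becomes $K+1$. Times on opposite sides of the gap still differ by more than $K$, so the lists do not change. After all such reductions and a translation, the integer parts lie between $0$ and $(mn-1)(K+1)$. ∎

## 6. THE LIMITS OF DETECTION

Both results of this section use one construction. Let $G$ be a bipartite graph with no cycle of length 4 or 6. We regard its vertices as lines and its edges as cells. Let $\mathcal F$ be a set of three-edge paths in $G$. Orderings of the edges at the vertices of $G$ *respect* $\mathcal F$ if no path in $\mathcal F$ has its middle edge listed before both end edges.

**LEMMA 6.1.** *One can construct in polynomial time an integer matrix $C$ such that orderings at the vertices of $G$ extend to Monge lists for $C$ if and only if they respect $\mathcal F$. If such orderings are given by times and winding numbers, they extend to a periodic Monge sequence with winding number zero on all other cells.*

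*Proof.* Give cost 0 to the edges of $G$. For each path in $\mathcal F$, give cost 1 to the cell joining its ends. By the assumption on cycles, this cell is not an edge, and no other three-edge path joins the same ends. Give the remaining cells the distinct costs $-3,-3^2,-3^3,\dots$. A path in $\mathcal F$ whose middle edge is listed before both end edges would violate (L).

Conversely, take orderings that respect $\mathcal F$. In every line, put the negative cells first, in increasing order of cost, and put the cells of cost 1 last. In the periodic case this is done by choosing sufficiently early and sufficiently late times.

Let $j\prec_i s$ and $i\prec^j r$. If $c_{ij}=-3^k$, then
$$c_{ij}+c_{rs}\le-3^k+1\le-2\cdot3^{k-1}\le c_{is}+c_{rj}.$$
If $c_{ij}=1$, then $c_{is}=c_{rj}=1$ and (L) holds. If $c_{ij}=0$, a violation requires $c_{is}=c_{rj}=0$ and $c_{rs}=1$. The three cells of cost 0 then form a path in $\mathcal F$ with its middle edge first, which is excluded. ∎

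**THEOREM 6.2.** *Deciding whether an integer matrix, written in binary, has Monge lists is NP-complete.*

*Proof.* Condition (L) can be checked in polynomial time. We reduce from 3-SAT, assuming that no clause contains complementary literals.

For each clause take a row with edges $e_1,e_2,e_3$ to three new columns, one for each occurrence of a literal. Indices are taken modulo 3. Join the columns of every two complementary occurrences by a new path $g_1,g_2,g_3,g_4$. If the edges of these occurrences are $e_k$ and $e'_l$, put into $\mathcal F$ every three consecutive edges of
$$e_{k+1},\ e_k,\ g_1,\ g_2,\ g_3,\ g_4,\ e'_l,\ e'_{l+1}. \tag{3}$$
Every cycle contains at least two joining paths, so Lemma 6.1 applies.

Suppose that the orderings respect $\mathcal F$. Call occurrence $k$ of a clause *selected* if $e_k$ precedes $e_{k+1}$. Each clause has a selected occurrence. If $e_k$ precedes $e_{k+1}$ in (3), then $g_1$ precedes $e_k$, then $g_2$ precedes $g_1$, and so on, until $e'_{l+1}$ precedes $e'_l$. Complementary occurrences are therefore never both selected, and the formula is satisfiable.

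Conversely, given a satisfying assignment, choose a true occurrence $k$ in each clause. Order the clause row as $e_k,e_{k+2},e_{k+1}$, so that only this occurrence is selected. List the clause edge last at a selected column, and first at an unselected column. Each joining path has an unselected end. Direct the path towards such an end, and let each inner vertex list its outgoing edge first.

Each edge of a joining path is now preceded by its neighbor in (3) in the chosen direction. A selected clause edge is preceded by all joining edges at its column. An unselected edge $e_k$ is preceded by $e_{k+1}$. Hence $\mathcal F$ is respected. ∎

A *min-system* is a finite set of inequalities $\xi\ge\min(\eta+\alpha,\zeta+\beta)$ in real variables, with integer constants $\alpha,\beta$ written in binary. Deciding the solvability of a min-system is polynomially equivalent to solving mean payoff games [4, 16].

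The same holds for systems in which all inequalities are strict. To see this, fix which term is used in each minimum, and let $V$ be the number of variables. The resulting difference constraints are solvable if and only if the constants on every simple cycle have sum at most 0 in the weak case, or less than 0 in the strict case. Replacing each constant $\alpha$ by $(V+1)\alpha-1$ therefore turns a weak system into a strict one with the same answer. Replacing it by $V\alpha+1$ does the reverse.

**THEOREM 6.3.** *For integer matrices $C$ and $W$ written in binary, deciding whether there is a periodic Monge sequence of unrestricted span is polynomially equivalent to solving mean payoff games.*

*Proof.* A requirement $\{(i,s),(r,j)\}$ of $(i,j)$ is the inequality
$$\tau_{ij}>\min(\tau_{is},\ \tau_{rj}+w_{ij}-w_{rj}).$$
Ties can be removed by a small perturbation, so our problem is a strict min-system.

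Conversely, take a strict min-system. Represent each variable $\xi$ by an edge $e_\xi$ with its own row and column. For each inequality $\xi>\min(\eta+\alpha,\zeta+\beta)$, add a path $g_1,\dots,g_8$ from the row of $e_\xi$ to the row of $e_\eta$. Also add a path $g'_1,\dots,g'_8$ from the column of $e_\xi$ to the column of $e_\zeta$. All inner vertices are new, so every cycle has length at least 8.

Give $g_1$ the winding number $\alpha$ and $g_1'$ the winding number $-\beta$. All other winding numbers are zero. Put into $\mathcal F$ the path $g_1,e_\xi,g'_1$, together with every three consecutive edges of
$$e_\xi,g_1,\dots,g_8,e_\eta\qquad\text{and of}\qquad e_\xi,g'_1,\dots,g'_8,e_\zeta.$$

If the times respect $\mathcal F$, then $g_1$ or $g'_1$ precedes $e_\xi$. In the first case each edge along the first path precedes the previous one, which gives $\tau(e_\xi)>\tau(e_\eta)+\alpha$. The second case gives $\tau(e_\xi)>\tau(e_\zeta)+\beta$. Thus the times of the edges $e_\xi$ solve the system.

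Given a solution of the system, use it for the times of the edges $e_\xi$. On a path whose inequality holds, choose the times so that each edge precedes the previous one. On any other path, choose them successively so that each of its eight edges follows the previous one. These times respect $\mathcal F$, and continue to do so after a small perturbation. Lemma 6.1 completes the reduction. ∎

## 7. CONCLUDING REMARKS AND OPEN PROBLEMS

Theorems 4.6 and 5.4 can be used together in the manner proposed in [2]. A periodic cost matrix is tested once. If the test succeeds, every later pair of supply and demand vectors is handled in $O(mn\log(m+n))$ time. For sequences of bounded span, the test has the same time bound as the test of [2] for an ordinary Monge sequence. Observation 3.3 gives a systematic source of matrices that pass it.

Several questions remain.

(1) Can the logarithm be removed from Theorem 4.6?

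(2) We have assumed that all entries of $C$ are finite. Does Theorem 4.6 extend to forbidden cells, as Hoffman's theorem does [1, 10]? A single walk will no longer suffice, since the permitted cells may form several components.

(3) The matrices in Theorem 6.2 have exponentially large entries, and both of their dimensions grow. Can Monge lists be detected in polynomial time for $(0,1)$ matrices, or for a fixed number of rows?
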